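# Exact Synchronous Samplers of Finite Range for Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov kernels that redraw all variables of a graphical model simultaneously and independently. We show that every strictly positive Markov random field on a graph of maximal degree $\Delta$ is exactly stationary for such a kernel in which all probabilities are positive and each variable reads only the variables within distance $\Delta^{O(1)}$. This range does not depend on the number of variables, the alphabet, or the strength of the interactions. The kernel uses no schedule, auxiliary variables, or rejection step. This settles an existence problem for local parallel samplers stated by Dai Pra, Scoppola and Scoppola. We also show that the sampler converges in logarithmically many steps when the field satisfies approximate tensorization of entropy.

## 1 Introduction

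*Markov random fields* (MRFs) are undirected graphical models that include Ising models, Potts models, and Boltzmann machines. Let $G=(V,E)$ be a graph with $n$ sites and degrees at most $\Delta$, where $\Delta\ge2$. Let $A=\{1,\dots,q\}$ with $q\ge2$. An MRF on $G$ is a strictly positive distribution $p$ on $A^V$ whose conditional distributions
$$\pi_i(a|x):=p(x_i=a\,|\,x_{V\setminus i})$$
depend only on the states of the neighbors of $i$. We write $b>0$ for a lower bound on these conditional probabilities.

Learning and inference in MRFs rely on sampling, and parallel hardware favors samplers that update all sites at once. A step of such a sampler is a *product kernel*
$$K(x,y)=\prod_{i\in V}k_i(y_i|x),\qquad x,y\in A^V,$$
where each $k_i(\cdot|x)$ is a distribution on $A$, called the *rule* of site $i$. Examples are the synchronous Gibbs sampler [7], the unadjusted discrete Langevin sampler [16], and the layers of a belief network with tied weights [8]. In probability theory these kernels are called probabilistic cellular automata.

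**Definition 1.** Site $i$ *reads* site $j$ if $k_i$ depends on $x_j$. A product kernel has *range* $R$ if sites read only sites within distance $R$. It is *$\eta$-positive* if $k_i(a|x)\ge\eta>0$ for all $i,a,x$. It is *exact* for $p$ if $pK=p$.

The synchronous Gibbs and unadjusted Langevin samplers are in general not exact. The usual remedies leave the class of product kernels: they alternate between several kernels according to a coloring [7], add a global rejection step [16], or enlarge the state space.

Dai Pra, Scoppola and Scoppola [4, Section 1] state the problem of constructing a product kernel with a prescribed stationary distribution, with local rules when the interactions have short range. The negative results of Dawson [5] and of Kozlov and Vasilyev [10] concern reversible kernels, and cover the square-lattice Ising model. Exact solutions are known for Markov chains on the line, see [2]. On the square lattice there is a kernel that reproduces the Ising marginals on the even and on the odd sites, but makes the two independent [11]. For pair interactions satisfying Dobrushin's condition, the kernel of [4] has vanishing bias when it flips $o(\sqrt n)$ sites per step.

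We show that every MRF has an exact, $\eta$-positive product kernel of range $R$, where $R$ depends only on $\Delta$, and $\eta$ only on $\Delta,q,b$ (Theorem 8). Thus a constant fraction of the sites can change in each step, with no bias and with rules given by tables of bounded size. The construction has three ingredients:

- Some sites are redrawn without their old states being read. These old states can then serve as shared random numbers.
- With shared random numbers, sites can behave on average as if they had seen the *new* states of other sites.
- A group of sites can be handled with logarithmically many random symbols. The configuration therefore contains enough of them for all sites.

Section 2 gives two simpler constructions, one without locality and one without positivity. Section 3 studies mixtures of products whose weights are prescribed. Section 4 contains the main theorem and a convergence bound, and Section 5 discusses what remains open. The proofs are collected in the Appendix.

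## 2 Product kernels and probability sharing

A *cyclic Gray code* lists the elements of $A^n$ in a cycle so that consecutive elements differ at one site. A distribution supported on two consecutive elements is a product distribution. Hence a product kernel can pass any fraction of the mass of each state to its successor. This is the *probability sharing* of [15, 12], which was formulated in terms of kernels in [14].

**Proposition 2.** *Every strictly positive distribution $p$ on $A^n$ has an exact, $\eta$-positive product kernel, where $\eta$ depends only on $n$, $q$, and a lower bound on the entries of $p$.*

Here every site may read every other site, and $\eta$ deteriorates with $n$. To obtain local rules, fix a maximal set of sites with pairwise distances at least three. We call these sites *coins*. Every site is within distance two of a coin and is adjacent to at most one coin.

**Example 3.** Let $K^{(0)}$ redraw each coin $c$ from $\pi_c(\cdot|x)$ and copy the states of all other sites. The coins are conditionally independent given the other sites, so $K^{(0)}$ is exact. No site reads a coin.

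The old states of the coins can therefore steer the other sites. Taking randomness from the configuration that is being recoded is familiar from finitary coding [9]. If the coins select non-adjacent blocks for updating, much as external random numbers select sites in [6], we obtain the following.

**Proposition 4.** *Every MRF, on any finite graph, has an exact, irreducible, aperiodic product kernel of range $7$.*

This kernel holds many sites fixed in each step, so that the blocks which move are independent. A positive kernel, such as one with softmax outputs, cannot hold any site fixed.

## 3 Mixtures of products with prescribed weights

Averaging over coins turns the rows of a product kernel into mixtures of products. We can choose the components of these mixtures, but their weights are dictated by $p$.

We call a real vector *normalized* if its entries sum to one. Negative entries are allowed. A *normalized product* is a tensor product of normalized vectors. Distances between vectors are taken in the $\ell_1$ norm, and $\delta_z$ denotes the point measure at $z$.

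### 3.1 Perturbations of one product

**Lemma 5.** *For all $d\ge1$ and $\omega,\gamma\in(0,1]$ there is a $t_0>0$ with the following property. Let $P$ and $T$ be products of $d$ probability vectors on the same $d$ finite sets. Let $d^2$ weights $w_\sigma\in[\omega,1]$ be given, and let $|t|\le t_0$. Then there are normalized products $P^\sigma$, with each factor within $\gamma$ of the corresponding factor of $P$, such that*
$$\sum_\sigma w_\sigma P^\sigma=\Big(\sum_\sigma w_\sigma\Big)P+t\,(T-P).$$

The product $T$ may be far from $P$, although all components stay close to $P$. The proof places products on a one-parameter curve and inverts a Vandermonde matrix. Such curves were used in [14] to compute ranks of kernels with product rows. The interpolation step is the one that relates border rank to tensor rank [1].

### 3.2 Randomizing a group of sites

**Lemma 6.** *For all $h\ge0$, $M\ge1$, and $b,\omega,\gamma\in(0,1]$ there is an $\eta>0$ with the following property. Let $\lambda=\lambda_1\otimes\dots\otimes\lambda_h$ be a distribution on $Z=A^h$ whose factors have entries at least $b$. Let $w$ be a distribution with entries at least $\omega$ on a set $\Sigma$ with*
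$$|\Sigma|\ge qh(h+M)^2 .$$
*Then for each $(z,\sigma)\in Z\times\Sigma$ there are*

- *probability vectors $r^{z,\sigma}_1,\dots,r^{z,\sigma}_h$ on $A$ with entries at least $\eta$, and*
- *normalized vectors $\alpha^{z,\sigma}_1,\dots,\alpha^{z,\sigma}_M\in\mathbb R^Z$ within $\gamma$ of $\delta_z$,*

*such that for all $y,z^1,\dots,z^M\in Z$,*
$$\sum_{z,\sigma}\lambda(z)w(\sigma)\prod_{u=1}^h r^{z,\sigma}_u(y_u)\prod_{i=1}^M\alpha^{z,\sigma}_i(z^i)=\lambda(y)\,\mathbf 1[z^1=\dots=z^M=y].\tag{1}$$

To interpret this, consider $h$ sites that copy their state $z$, and $M$ other sites with positive rules $k_i(\cdot|z)$. Give the former the positive rules $r_u^{z,\sigma}$ and the latter the rules $\sum_{z'}\alpha_i^{z,\sigma}(z')k_i(\cdot|z')$. For small $\gamma$ these are still positive probability vectors. By (1), the joint distribution of the outputs is unchanged.

Two features of the lemma matter below. First, $|\Sigma|$ need only be polynomial in $h$ and $M$, so $O(\log(h+M))$ coins suffice. Second, the vectors $\alpha_i^{z,\sigma}$ do not depend on the rules $k_i$. Many groups can therefore be treated simultaneously, even when the same sites read several of them.

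## 4 Range and convergence of exact samplers

Put $\chi:=\Delta^2+1$, which bounds the size of a ball of radius two. A coloring of $V$ is *separating* if distinct sites of the same color have distance at least three.

**Lemma 7.** *Let $m\ge1$ and $s=m\chi^5$, and let $G$ be connected with more than $s$ sites. Then $G$ has a separating coloring with $\chi$ colors and a partition into cells such that every cell has at most $s$ sites, has diameter at most $s$ in $G$, and contains at least $m$ coins of each color.*

Starting from $K^{(0)}$, we apply Lemma 6 to one color at a time, in all cells at once. This gives our main result.

**Theorem 8.** *There are $R=R(\Delta)=O(\Delta^{14}\log\Delta)$ and $\eta=\eta(\Delta,q,b)>0$ with the following property. Every MRF on a graph of degrees at most $\Delta$, with $q$ states per site and conditional probabilities at least $b$, has an exact, $\eta$-positive product kernel of range $R$.*

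The proof is constructive. For fixed $\Delta,q,b$ it computes all rules from the $\pi_i$ with $O(n)$ arithmetic operations. Strict positivity of $p$ is necessary, since a positive kernel has a positive stationary distribution.

**Corollary 9.** *For every translation-invariant, real-valued interaction of finite range on $A^{\mathbb Z^d}$, there is a positive product kernel of finite range that leaves every Gibbs measure of the interaction invariant. Its rules are invariant under translations by $L\mathbb Z^d$ for some $L$.*

This applies to the square-lattice Ising model at every temperature and in every external field.

Let $\Gamma_i$ be the kernel that redraws site $i$ from $\pi_i$, and let $D$ denote the Kullback–Leibler divergence. The field $p$ satisfies *approximate tensorization of entropy* with constant $C$ if
$$D(\nu\|p)\le C\sum_{i\in V}D(\nu\|\nu\Gamma_i)\qquad\text{for all distributions }\nu.\tag{2}$$
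For example, (2) holds with $C$ independent of $n$ for the zero-field Ising model with a fixed coupling $J$ satisfying $(\Delta-1)\tanh|J|<1$, see [3]. Rapid convergence of positive local kernels with a stationary product measure was shown in [13]. For our sampler we obtain the following.

**Corollary 10.** *If $p$ satisfies (2), then the kernel $K$ of Theorem 8 satisfies*
$$D(\mu K^l\|p)\le\Big(1+\frac{\eta}{\chi C}\Big)^{-l}\,n\log\frac1b$$
*for every initial distribution $\mu$ and every $l\ge0$.*

For fixed $\Delta,q,b,C$, the error is at most $\varepsilon$ after $O(\log(n/\varepsilon))$ steps. The same kernel serves every $\varepsilon$.

## 5 Discussion

The bias of synchronous samplers is not forced by independent updates, locality, or positivity, nor by the three together. In the language of belief networks, every MRF of bounded degree is the limit of a deep network with tied layers of width $n$, in which each unit has boundedly many parents and a positive probability table.

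The theorem is an existence result, and we have not optimized its constants. The value of $\eta$ is very small, because each site of a group is randomized on a smaller scale than the previous one. It is open how small the range and how large $\eta$ can be.

The rules also depend on the position of a site. On a lattice we obtain periodic rules, and we do not prove that a single translation-invariant rule of finite range suffices. Our construction needs a coloring, and no translation-invariant local rule can extract one from a constant configuration.

## Appendix: Proofs

We use the following standard consequence of the Hammersley–Clifford theorem. Given the states outside a set $W\subseteq V$, the connected components of the subgraph induced on $W$ are independent. The distribution of each component depends only on the states of its neighbors.

### Product kernels and probability sharing

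**Proof of Proposition 2.** Let $N_\varepsilon$ independently replace each coordinate, with probability $\varepsilon$, by a uniformly distributed symbol. This kernel is invertible for $\varepsilon<1$ and tends to the identity as $\varepsilon\to0$. Put $p'=pN_\varepsilon^{-1}$ and $c=\|p-p'\|_1$. Choose $\varepsilon>0$ so small that $2c\le\min p$. This choice depends only on $n$, $q$, and a lower bound on $p$.

Let $x^1,\dots,x^{q^n}$ be a cyclic Gray code, and put
$$f_j=c+\sum_{i\le j}(p-p')(x^i).$$
Then $0\le f_j\le 2c$ and $f_0=f_{q^n}$. Let $S$ move $x^j$ to its successor with probability $f_j/p(x^j)$, and keep it otherwise. We have
$$(pS)(x^j)=p(x^j)-f_j+f_{j-1}=p'(x^j).$$
The rows of $S$ are products, and $N_\varepsilon$ maps products to products. Hence $SN_\varepsilon$ is an exact, $(\varepsilon/q)$-positive product kernel. ∎

**Proof of Proposition 4.** Assign each site to a nearest coin. The resulting block $B_c$ of a coin $c$ contains its neighbors and lies within distance two of it. Two blocks are adjacent if an edge joins them. Call $B_c$ *active* if $x_c=1$ and $x_{c'}\ne1$ for all adjacent blocks $B_{c'}$.

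Inactive blocks use the rules of $K^{(0)}$. For an active block let $z=x_{B_c\setminus c}$, and let $\nu$ be the conditional distribution of $z$ given all other sites. Let $z^+$ and $z^-$ be the successor and the predecessor of $z$ in a cyclic Gray code. The block moves $z$ to $z^+$ with probability $g/\nu(z)$. Independently, it draws the new state of $c$ from $\varphi(\cdot|z)$, which is defined by
$$(\nu(z)-g)\,\varphi(\cdot|z)+g\,\varphi(\cdot|z^-)=\nu(z)\,\pi_c(\cdot|z)\qquad\text{for all }z.\tag{3}$$
For small $g>0$ this system has a unique solution, which is close to $\pi_c$ and hence positive. Summing (3) over $A$ and using uniqueness shows that each $\varphi(\cdot|z)$ is normalized.

A site of $B_c$ reads only $B_c$, the neighbors of $B_c$, and the coins of adjacent blocks. All of these lie within distance $7$ of it.

Condition on all coins and on the states of all inactive blocks. The active blocks are pairwise non-adjacent, so their states $z$ are independent with distributions $\nu$. By (3), each has output distribution $\nu(z)\pi_c(\cdot|z)$, just as under $K^{(0)}$. Thus $pK=pK^{(0)}=p$.

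In each step, with positive probability, all other sites keep their states and the coins take any prescribed values. Hence any single block can be activated and then advanced along its Gray code. This proves irreducibility and aperiodicity. ∎

### Mixtures of products with prescribed weights

**Proof of Lemma 5.** The curve
$$P(\theta)=\bigotimes_{j=1}^d\big(P_j+\theta(T_j-P_j)\big)$$
is polynomial of degree at most $d$, with $P(0)=P$ and $P(1)=T$. Put $\tau=\gamma\omega/(2d^2)$. Lagrange interpolation at $0,\tau,\dots,d\tau$ gives
$$T-P=\sum_{e=1}^d c_e\big(P(e\tau)-P\big),\tag{4}$$
with coefficients that depend only on $d$ and $\tau$. Choose $t_0>0$ with $t_0|c_e|\le1$ for all $e$.

Divide the weights into $d$ groups of $d$. Let $v_1,\dots,v_d$ be the weights of group $e$, and put $V_j=\sum_{i>j}v_i$ and $P'=P(e\tau)$. To the weight $v_j$ assign the normalized product
$$Q^j=P'_1\otimes\dots\otimes P'_{j-1}\otimes\Big(P_j+\frac{tc_e-V_j}{v_j}(P'_j-P_j)\Big)\otimes P_{j+1}\otimes\dots\otimes P_d .$$
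We have $\|P'_j-P_j\|_1\le2d\tau$ and $|tc_e-V_j|/v_j\le d/\omega$. So every factor is within $\gamma$ of the corresponding factor of $P$.

Let $H_j=P'_1\otimes\dots\otimes P'_j\otimes P_{j+1}\otimes\dots\otimes P_d$. Then
$$v_jQ^j=V_{j-1}H_{j-1}-V_jH_j+tc_e(H_j-H_{j-1}).$$
The sum over $j$ telescopes to $V_0P+tc_e(P'-P)$. Summing over $e$ and using (4) proves the claim. ∎

**Proof of Lemma 6.** Choose disjoint sets $\Sigma_1,\dots,\Sigma_h\subseteq\Sigma$, each of size $q(h+M)^2$. We will choose numbers $\varepsilon_1,\dots,\varepsilon_h\in(0,1)$ successively. For $0\le j\le h$ define the following products of $j+M$ probability vectors:
$$T_j(z)=\bigotimes_{u\le j}\delta_{z_u}\otimes\delta_z^{\otimes M},\qquad
P_j(z)=\bigotimes_{u\le j}\big((1-\varepsilon_u)\delta_{z_u}+\varepsilon_u\lambda_u\big)\otimes\delta_z^{\otimes M}.$$
By induction on $j$ we construct normalized products $Q_j^{z,\sigma}$ with three properties:

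1. For $u\le j$, the $u$th factor has entries at least $b\varepsilon_u/2$. The last $M$ factors are within $\gamma$ of $\delta_z$.
2. $Q_j^{z,\sigma}=P_j(z)$ for $\sigma\notin\Sigma_1\cup\dots\cup\Sigma_j$.
3. For each fixed $z_{>j}$,
$$\sum_{z_{\le j},\,\sigma}\lambda(z_{\le j})w(\sigma)\,Q_j^{z,\sigma}=\sum_{z_{\le j}}\lambda(z_{\le j})\,T_j(z)=:S_j(z_{>j}).$$

For $j=0$ take $Q_0^{z,\sigma}=T_0(z)$. For $j=h$, property 3 is (1), and the lemma follows with $\eta=b\min_u\varepsilon_u/2$. (If $h=0$, any $\eta$ will do.)

Suppose that $Q_j$ has been constructed, and let $u=j+1$. Take $t_0$ from Lemma 5, with $d=j+M$ and with tolerance equal to the minimum of $\gamma$ and the numbers $b\varepsilon_v/2$ for $v\le j$. Choose $\varepsilon=\varepsilon_u$ so that $t:=\varepsilon/(1-\varepsilon)\le t_0$. This choice does not depend on $\lambda$ or $w$.

Fix $z$, and write $z^{u\to a}$ for $z$ with its $u$th entry replaced by $a$. By property 2, every $\sigma\in\Sigma_u$ carries the product $P_j(z)$. For each $a\in A$ apply Lemma 5 to a separate set of $d^2$ elements of $\Sigma_u$, with $P=P_j(z)$, $T=T_j(z^{u\to a})$, and coefficient
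$$t_a=t\big(\mathbf 1[a=z_u]-\lambda_u(a)\big).$$
Replace the products carried by these elements accordingly. Property 1 persists by the choice of the tolerance. Since $\sum_at_a=0$, the sum $\sum_\sigma w(\sigma)Q_j^{z,\sigma}$ changes by
$$t\Big(T_j(z)-\sum_a\lambda_u(a)\,T_j(z^{u\to a})\Big).$$

Now fix $z_{>u}$, and write $S(a)=S_j(a,z_{>u})$ and $\bar S=\sum_a\lambda_u(a)S(a)$. After the replacements, the left side of property 3 at $z_u=a$ equals
$$\tilde S(a)=S(a)+t\big(S(a)-\bar S\big).$$
Note that $\sum_a\lambda_u(a)\tilde S(a)=\bar S$ and $(1-\varepsilon)\tilde S(a)+\varepsilon\bar S=S(a)$.

Define $Q_u^{z,\sigma}$ by inserting the factor $(1-\varepsilon)\delta_{z_u}+\varepsilon\lambda_u$ into every product. Properties 1 and 2 hold. Writing the new factor first, the left side of property 3 becomes
$$\begin{aligned}
\sum_a\lambda_u(a)\big((1-\varepsilon)\delta_a+\varepsilon\lambda_u\big)\otimes\tilde S(a)
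&=\sum_a\lambda_u(a)\,\delta_a\otimes\big((1-\varepsilon)\tilde S(a)+\varepsilon\bar S\big)\\
&=\sum_a\lambda_u(a)\,\delta_a\otimes S(a).
\end{aligned}$$
This is $S_u(z_{>u})$, which completes the induction. ∎

### Range and convergence of exact samplers

**Proof of Lemma 7.** Assign each site to a nearest coin. Each coin receives at most $\chi$ sites, so there are at least $\ell:=m\chi$ coins. Join two coins if their distance is at most five. Adjacent sites are assigned to equal or joined coins, so the graph of coins is connected. A ball of radius six has at most $\chi^3$ sites, so this graph has degrees at most $\chi^3-1$.

Take a rooted spanning tree of this graph. Repeatedly remove a vertex together with its remaining descendants, choosing a minimal such set with at least $\ell$ elements. By minimality, the set has at most $(\chi^3-1)\ell$ elements. When fewer than $\ell$ vertices remain, merge them with the last set removed. This partitions the coins into connected pieces with between $\ell$ and $m\chi^4$ elements.

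A cell consists of the sites assigned to one piece. It has at most $m\chi^5=s$ sites and diameter at most $5m\chi^4\le s$. Color the coins of each piece so that every color occurs at least $m$ times. This partial coloring is separating. It extends greedily to $V$, because each site has at most $\chi-1$ other sites within distance two. ∎

**Proof of Theorem 8.** Choose $m$ so that, with $s=m\chi^5$ and $M=s(s\chi)^\chi$,
$$2^{m-1}\ge s(s+M)^2.\tag{5}$$
The logarithm of the right side is $O(\chi\log(m\chi))$, so we can take $m=O(\chi\log\chi)$.

The connected components of $G$ are independent under $p$ and can be treated separately. A component with at most $s$ sites has all probabilities at least $b^s$ and is covered by Proposition 2. We may therefore assume that $G$ has the coloring and the cells of Lemma 7.

Call two cells adjacent if their distance in $G$ is at most two. Each cell is equal or adjacent to at most $s\chi$ cells. Hence the cells within $\chi$ steps of a given cell contain at most $M$ sites in total.

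We construct product kernels $K^{(j)}$ for $j=0,\dots,\chi$. Call a site *ready at stage $j$* if it is a coin or has color at most $j$. We maintain four properties:

- (a) $pK^{(j)}=p$.
- (b) The rules of ready sites have entries at least $\eta_j=\eta_j(\Delta,q,b)>0$. All other sites copy their states.
- (c) No site reads a coin of color greater than $j$.
- (d) Each site reads only cells within $j+1$ steps of its own cell.

Example 3 provides $K^{(0)}$, with $\eta_0=b$. The kernel $K^{(\chi)}$ proves the theorem, with $R=(\chi+2)(s+2)=O(\chi^7\log\chi)$. Suppose now that $K^{(j-1)}$ has been constructed, with rules $k_i$.

*Conditioning.* Let $W$ be the set of sites of color $j$, let $W'$ be the set of coins of color greater than $j$, and let $x^\circ$ be the configuration outside $W\cup W'$. Within each of $W$ and $W'$, distinct sites have distance at least three. So every component of the subgraph induced on $W\cup W'$ is a single site or an edge between $W$ and $W'$.

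Consequently, given $x^\circ$, the sites $u\in W$ are independent. The distribution $\lambda_u$ of $u$ depends only on the entries of $x^\circ$ within distance two of $u$. It is an average of vectors $\pi_u(\cdot|x)$, so its entries are at least $b$.

For a cell $B$, let $\sigma_B$ be the state of its coins of color $j$. Let $U_B$ be the set of its other sites of color $j$, and let $z_B$ be their state. Given $x^\circ$, the pairs $(z_B,\sigma_B)$ are independent with distributions $\lambda_B\otimes w_B$. Here $\lambda_B$ is a product, and $w_B$ has at least $q^m$ entries, each at least $b^s$. By (c), the rules $k_i$ depend only on $x^\circ$ and the $z_B$.

*The new rules.* Choose $\gamma\in(0,1]$ with $(1+\gamma)^M-1\le\eta_{j-1}/2$. By (5) we have $q^m\ge qs(s+M)^2$, so Lemma 6 applies to $\lambda_B$ and $w_B$, with $h=|U_B|$ and $\omega=b^s$.

Write $i\sim B$ if $i$ is ready at stage $j-1$ and its cell is within $j$ steps of $B$. There are at most $M$ such sites. Give each of them its own vector $\alpha_{B,i}^{z_B,\sigma_B}$ from the lemma. Unused vectors can be summed out of (1), since they are normalized.

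In $K^{(j)}$, a site $u\in U_B$ uses the rule $r_u^{z_B,\sigma_B}$. A site $i$ that was already ready uses
$$k_i'(\cdot|x)=\sum_{(z_{B,i})_{B:\,i\sim B}}\Big(\prod_{B:\,i\sim B}\alpha_{B,i}^{z_B,\sigma_B}(z_{B,i})\Big)\;k_i\big(\cdot\,\big|\,x^\circ,(z_{B,i})_B\big),\tag{6}$$
where $z_{B,i}$ ranges over $A^{U_B}$. This is well defined by (d). The remaining sites copy their states.

*Positivity and range.* The coefficients in (6) sum to one. There are at most $M$ cells with $i\sim B$, so the vector of coefficients is within $(1+\gamma)^M-1$ of a point measure. Hence $k_i'$ is normalized and has entries at least $\eta_{j-1}/2$. Together with the bound from Lemma 6, minimized over $h\le s$, this gives (b).

The vectors $r$ and $\alpha$ of a cell $B$ depend only on $z_B$, $\sigma_B$, and the entries of $x^\circ$ within distance two of $B$. This gives (c) and (d).

*Exactness.* Draw the input from $p$ and condition on $x^\circ$. The sites that still copy their states belong to $x^\circ$ and behave alike under both kernels. Consider an output $y$ that agrees with $x^\circ$ on these sites. Expanding (6) for every $i$, its conditional probability under $K^{(j)}$ is
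$$\sum_{(z_{B,i})_{i\sim B}}\ \prod_i k_i\big(y_i\,\big|\,x^\circ,(z_{B,i})_B\big)\ \prod_B\Big[\sum_{z,\sigma}\lambda_B(z)w_B(\sigma)\prod_{u\in U_B}r_u^{z,\sigma}(y_u)\prod_{i\sim B}\alpha_{B,i}^{z,\sigma}(z_{B,i})\Big],$$
where $i$ runs over the sites that are ready at stage $j-1$.

By (1), the bracket equals $\lambda_B(y_{U_B})$ if $z_{B,i}=y_{U_B}$ for all $i\sim B$, and it vanishes otherwise. The expression therefore reduces to
$$\prod_B\lambda_B(y_{U_B})\ \prod_i k_i\big(y_i\,\big|\,x^\circ,(y_{U_B})_B\big).$$
This is the conditional probability of $y$ under $K^{(j-1)}$, in which the sites of the $U_B$ copy their states. Averaging over $x^\circ$ gives $pK^{(j)}=pK^{(j-1)}=p$, which is (a). ∎

**Proof of Corollary 9.** Join the sites of $\mathbb Z^d$ at $\ell_\infty$ distance at most $r$, where $r\ge1$ bounds the range of the interaction. Take $m$ and $s$ as in (5). Choose $L$ so large that the torus $\mathbb Z^d/L\mathbb Z^d$ has more than $s$ sites and the projection is an isomorphism on balls of radius $2s$.

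Apply Lemma 7 to the torus, and lift its coins, colors, and cells to $\mathbb Z^d$. Carry out the preceding construction, making all choices periodically. The distributions $\lambda_u$ are marginals of conditional distributions on one or two sites. They are thus determined by the interaction and are the same for all its Gibbs measures.

The conditional independence used above holds for every finite collection of components, by the definition of a Gibbs measure. For any finite set of output sites, the proof of exactness involves finitely many cells. It therefore applies unchanged, after summing (1) over the unused factors. ∎

**Proof of Corollary 10.** Let $U$ be a color class of a separating coloring with $\chi$ colors. Its sites have disjoint closed neighborhoods, so the idempotent kernels $\Gamma_u$, $u\in U$, commute. Put $\mathcal L=\sum_{u\in U}(\Gamma_u-I)$ and $\tau=-\log(1-\eta)\ge\eta$. Then
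$$e^{-\tau\mathcal L}=\prod_{u\in U}\frac{I-\eta\Gamma_u}{1-\eta}.$$

Let $P$ be the marginal of a row of $K$ on the closed neighborhood of $u$. Since $P$ is a product and $k_u\ge\eta$, we have $\eta P\Gamma_u<P$ entrywise. The neighborhoods are disjoint, so $K':=Ke^{-\tau\mathcal L}$ is a positive stochastic matrix. Moreover, $pK'=p$.

Put $\nu_\theta=\mu K'e^{\theta\mathcal L}$ and $\nu=\nu_\tau=\mu K$. The ratio $(\nu_\theta\Gamma_u)/p$ does not depend on the state of $u$. Hence, for $0\le\theta\le\tau$,
$$-\frac{d}{d\theta}D(\nu_\theta\|p)=\sum_{u\in U}\Big(D(\nu_\theta\|\nu_\theta\Gamma_u)+D(\nu_\theta\Gamma_u\|\nu_\theta)\Big)\ge\sum_{u\in U}D(\nu\|\nu\Gamma_u).$$
The inequality is data processing under $e^{(\tau-\theta)\mathcal L}$, which commutes with $\Gamma_u$. Data processing also gives $D(\nu_0\|p)\le D(\mu\|p)$.

Integrating over $\theta$, averaging over the $\chi$ color classes, and applying (2), we obtain
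$$D(\mu\|p)-D(\mu K\|p)\ge\frac{\eta}{\chi C}\,D(\mu K\|p).$$
Iterating this proves the claim, since $p\ge b^n$ implies $D(\mu\|p)\le n\log(1/b)$. ∎
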